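\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\hX}{\widehat{\mathcal X}}
\newcommand{\hY}{\widehat{\mathcal Y}}
\newcommand{\hP}{\widehat P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ball}{\textup{(B$_{\rm all}$)}}
\newcommand{\Bone}{\textup{(B$_{\rm one}$)}}
\newcommand{\Bgen}{\textup{(B$_{\rm gen}$)}}
\def\<{\langle}
\def\>{\rangle}

\title{Necessary and sufficient conditions for a generalized parallel sum to be maximal monotone of Gossez type (D)}
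\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bo\c t and L\'aszl\'o gave sufficient conditions for the extended generalized parallel sum of two maximal monotone operators of Gossez type (D) to be maximal monotone of type (D). We prove, in arbitrary Banach spaces, that this conclusion holds if and only if the regularized solutions of each Minty equation stay bounded for a generic equivalent norm. Boundedness for one fixed norm is also sufficient. Boundedness for all norms holds exactly when, in addition, the natural formula for the Gossez closure is valid. Both characterizations have equivalent closedness-type forms. For the parallel sum itself our criterion needs no type (D) assumption, and we replace the earlier hypothesis on the bidual domain by a weaker one, which is sharp. As an application, the Brezis--Crandall--Pazy perturbation theorem is obtained for operators of type (D) in every Banach space.

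\section{Introduction and preliminaries}

Throughout, $X$ and $Y$ are real nonzero Banach spaces, $A:X\to Y$ is linear and continuous, and $S:X\rightrightarrows X^*$, $T:Y\rightrightarrows Y^*$ are monotone. The graph, domain and range of an operator $M$ are written $G(M)$, $D(M)$ and $R(M)$. The \emph{generalized parallel sum} of $S$ and $T$ via $A$ is
$$S||_AT:=(S^{-1}+(A^*TA)^{-1})^{-1}.$$
For $A=\id_X$ this is the parallel sum $S||T$ of Passty \cite{Pa}, and the general notion is due to Penot and Z\u alinescu \cite{PZ}. Compositions $A^*TA$ and ordinary sums are special cases. In nonreflexive spaces one also uses the Gossez closures $\overline S$ and $\overline T$, and forms
$$\hP:=(\overline S^{-1}+(A^*\overline TA^{**})^{-1})^{-1}:X^{**}\rightrightarrows X^*.$$
The restriction of $\hP$ to $X$ is the \emph{extended generalized parallel sum} $P=\overline S||_A\overline T$.

Bo\c t and L\'aszl\'o \cite[Theorems 3.1 and 3.2]{BL} considered maximal monotone operators $S,T$ of type (D) with representative functions $h_S,h_T$, and the sets
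\begin{align*}
C_0&:=\dom h_T\times\pr_{X^*}(\dom h_S)-\im A\times G(A^*),\\
E&:=\{(u^*,A^*v^*,A^{**}u+v,t):\ h_S^*(u,u^*)+h_T^*(v,v^*)\le t\},
\end{align*}
where $u\in X^{**}$, $v\in Y^{**}$ and $t\in\R$ (the notation is explained below). They proved that $P$ is maximal monotone of type (D) if $0\in C_0$ and one of the following conditions holds:
\begin{enumerate}
\item[(IC)] $0\in{}^{\rm ic}C_0$;
\item[(CC)] $E$ is weak$^*$ closed regarding $\Delta_{X^*}\times\im A^{**}\times\R$.
\end{enumerate}
The first condition implies the second. If moreover $D(\overline S)\subseteq X$, they obtained the same conclusion for $S||_AT$.

Other sufficient conditions for parallel sums in general Banach spaces are due to Simons, in \cite{SiQ} and later in \cite[Theorem 9.1]{SiA}. They are of interiority type. Related closedness-type conditions appear in \cite{BG,LB}. An interiority condition does not suffice for arbitrary maximal monotone operators, since Rockafellar's sum conjecture is false \cite{Ya,Bo}. For sums in reflexive spaces, however, Brezis, Crandall and Pazy \cite{BCP} found an exact criterion: the Yosida approximations must stay bounded. Bueno, Garc\'ia and Marques Alves \cite{BGM} studied regularized sums of type (D) operators in general Banach spaces and proved that their limit is representable.

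Our aim is to replace (IC) and (CC) by conditions that are necessary and sufficient. The difficulty in extending the criterion of \cite{BCP} is that bounded approximations cluster only in the bidual, so compactness produces no points of $X\times X^*$. We produce such points by a Baire category argument.

The rest of this section fixes notation and states the results we quote. Section 2 contains the category argument, which applies to arbitrary monotone operators. In Section 3 we characterize when $P$ is maximal monotone of type (D) (Theorem \ref{main}), and when in addition $\overline P=\hP$ (Theorem \ref{main2}). We then treat $S||_AT$, with no type (D) assumption and with a weaker hypothesis than $D(\overline S)\subseteq X$ (Theorem \ref{plain}), and prove a converse (Theorem \ref{sharp}). Section 4 deals with classical parallel sums, compositions and sums. It includes examples where our criteria hold while (CC) fails for every choice of representative functions.

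\subsection{Notions of convex analysis}

We write $\dom f$, $\cl f$, $f^*$ and $\partial f$ for the domain, lower semicontinuous hull, conjugate and subdifferential of a function $f$. The indicator function, support function and normal cone operator of a convex set $C$ are $\delta_C$, $\sigma_C$ and $N_C$. The relation $0\in{}^{\rm ic}C$ means that $\bigcup_{\lambda>0}\lambda C$ is a closed linear subspace. A set $C$ is \emph{closed regarding} $Z$ if $(\cl C)\cap Z=C\cap Z$. The diagonal of $X^*\times X^*$ is $\Delta_{X^*}$. Products carry the Euclidean product norm, and $X$ is regarded as a subspace of $X^{**}$.

Let $\cN$ be the set of equivalent norms on $X$. It is complete for the metric
$${\rm d}(n,n'):=\sup_{x\ne0}|\log n(x)-\log n'(x)|.$$
A subset of $\cN$ is \emph{residual} if it contains a dense $G_\delta$ set. The dual norm of $n$ is written $n_*$, and the bidual norm again $n$.

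\subsection{Operators of Gossez type (D)}

Put $\cX:=X\times X^*$ and $\hX:=X^{**}\times X^*$, and define $\hY$ likewise. For $p=(x,x^*)$ and $q=(y,y^*)$ in $\hX$ and $n\in\cN$, let
\begin{gather*}
c(p):=\<x,x^*\>,\qquad [p,q]:=\<x,y^*\>+\<y,x^*\>,\\
\|p\|_n^2:=n(x)^2+n_*(x^*)^2,\qquad r_n(p):=c(p)+\tfrac12\|p\|_n^2\ge0.
\end{gather*}
We omit the index for the original norm. Expanding $c(p-q)$ gives
\begin{equation}\label{e1}
c(p-q)=r_n(p)+r_n(q)-r_n(x,y^*)-r_n(y,x^*)\le r_n(p)+r_n(q).
\end{equation}
For $b\in\cX$ we have $r_n(p-b)-c(p-q)=\frac12\|p-b\|_n^2+[p-b,q-b]-c(q-b)$, whence
\begin{equation}\label{e2}
\tfrac14\|p-b\|_n^2\le r_n(p-b)-c(p-q)+\tfrac32\|q-b\|_n^2.
\end{equation}
The pairing $[\cdot,\cdot]$ identifies $\hX$ with the dual of $\cX$. Conjugates of functions on $\cX$ are therefore functions on $\hX$, with the arguments in the opposite order to that of \cite{BL}.

The \emph{Gossez closure} of a monotone operator $M:X\rightrightarrows X^*$ is given by
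$$G(\overline M):=\{q\in\hX:\ c(q-p)\ge0\ \ \forall p\in G(M)\}.$$
A maximal monotone $M$ is \emph{of type (D)} if each point of $G(\overline M)$ is the weak$^*\times$norm limit of a bounded net in $G(M)$. This property is invariant under isomorphisms, in particular under renorming. If $f$ is proper, convex and lower semicontinuous, then $\partial f$ is of type (D) and $\overline{\partial f}^{\,-1}=\partial f^*$ \cite{Go}.

A \emph{representative function} of $M$ is a convex lower semicontinuous function $h\ge c$ on $\cX$ with $h=c$ on $G(M)$. For maximal monotone $M$ the smallest one is the Fitzpatrick function $\varphi_M(p)=\sup_{q\in G(M)}([p,q]-c(q))$.

We use the following known results. For (a) and (b) see \cite[Theorems 4.2, 9.6, 9.9 and 11.1]{SiF}, and also \cite{Go,MS3}. For (c) and (d) see \cite{MS1,MS2}, or the summary in \cite[Section 1.2]{BL}.

\begin{thm}\label{known}
\begin{enumerate}
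\item[(a)] A monotone operator $M$ with closed graph is maximal monotone of type (D) if and only if $\inf_{p\in G(M)}r(p-b)=0$ for all $b\in\cX$. Here $r$ may be replaced by any $r_n$.
\item[(b)] If $M$ is maximal monotone of type (D), then $G(\overline M)$ is maximal monotone in $\hX$. For all $b\in\cX$ and $n\in\cN$ there is $q\in G(\overline M)$ with $r_n(q-b)=0$.
\item[(c)] If $h$ is a representative function of such an $M$, then $h^*\ge c$ on $\hX$, with equality exactly on $G(\overline M)$.
\item[(d)] If $g$ is proper and convex on $\cX$, $g\ge c$ and $g^*\ge c$, then $\{p\in\cX:g^*(p)=c(p)\}$ is the graph of a maximal monotone operator of type (D).
\end{enumerate}
\end{thm}

\section{Bounded approximate solutions of the Minty equation}

For $p=(x,x^*)$ and $b=(z,z^*)$ in $\cX$, the equation $r_n(p-b)=0$ says that $z^*\in x^*+J_n(x-z)$, where $J_n$ is the duality mapping of $n$. We call it the \emph{Minty equation}.

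\subsection{Two lemmas on equivalent norms}

\begin{lem}\label{adjust}
Given $n\in\cN$ and $\sigma,\varepsilon>0$, there is $\eta>0$ with the following property. If $a\in\cX$, $\|a\|\ge\sigma$ and $r_n(a)\le\eta$, then $r_{n'}(a)=0$ for some $n'\in\cN$ with ${\rm d}(n,n')\le\varepsilon$.
\end{lem}

\begin{proof}
Write $a=(x,x^*)$. Then $(n(x)-n_*(x^*))^2\le2\eta$ and $-c(a)\ge\frac12\|a\|_n^2-\eta$. So if $\eta$ is small, depending only on $n,\sigma,\varepsilon$, the number $s:=\sqrt{-c(a)}$ is positive and $n(x),n_*(x^*)\le e^\varepsilon s$. Put
$$n'(y):=\max\Big\{|\<y,x^*\>|/s,\ \inf_{t\in\R}\big(n(y-tx)+s|t|\big)\Big\}.$$
Then $e^{-\varepsilon}n\le n'\le e^\varepsilon n$, $n'(x)\le s$ and $n'_*(x^*)\le s$. Hence $r_{n'}(a)=0$.
\end{proof}

The next proof follows the usual pattern of generic variational principles (compare \cite{DGZ}).

\begin{lem}\label{generic}
Let $M:X\rightrightarrows X^*$ be maximal monotone of type (D) and let $b\in\cX$. The norms $n$ for which $r_n(p-b)=0$ has a solution $p\in G(M)$ form a residual subset of $\cN$.
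\end{lem}

\begin{proof}
We may assume that $b=0\notin G(M)$. For $\eta\in(0,1]$ the closed set
$$G(n,\eta):=\{p\in G(M):r_n(p)\le\eta\}$$
is nonempty by Theorem \ref{known}(a). By \eqref{e2} it is bounded, locally uniformly in $n$. Let $O_k$, respectively $O_k^*$, be the set of those $n$ for which the projection of some $G(n,\eta)$ onto $X$, respectively $X^*$, has diameter less than $1/k$. These sets are open, because $G(n',\eta/2)\subseteq G(n,\eta)$ for $n'$ near $n$. If $n$ lies in all of them, then $\bigcap_\eta G(n,\eta)\ne\emptyset$ by completeness. It remains to show that they are dense.

Since $G(M)$ has positive distance from $0$, Lemma \ref{adjust} shows that the norms $n$ with $r_n(x,x^*)=0$ for some $(x,x^*)\in G(M)$ are dense. Fix such $n,x,x^*$, and put
$$s:=n(x)=n_*(x^*)>0,\quad e:=x/s,\quad e^*:=-x^*/s,\quad \Pi y:=y-\<y,e^*\>e.$$
For $\kappa>0$ define $n',n''\in\cN$ by
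$$n'(y)^2:=n(y)^2+\kappa n(\Pi y)^2,\qquad n''_*(y^*)^2:=n_*(y^*)^2+\kappa n_*(\Pi^*y^*)^2.$$
The second formula defines a dual norm, since it is weak$^*$ lower semicontinuous. Both norms tend to $n$ as $\kappa\to0$. For both, $x$ and $x^*$ still have norm $s$, so $r_{n'}(x,x^*)=r_{n''}(x,x^*)=0$.

For $(y,y^*)\in G(n',\eta)$, monotonicity and \eqref{e1} give
$$\eta\ge r_{n'}(y,x^*)\ge\tfrac12(\<y,e^*\>-s)^2+\tfrac\kappa2n(\Pi y)^2.$$
Thus $y\to x$ uniformly as $\eta\to0$, and $n'\in\bigcap_kO_k$. For $(y,y^*)\in G(n'',\eta)$ we get in the same way
$$\eta\ge r_{n''}(x,y^*)\ge\tfrac12(\<e,y^*\>+s)^2+\tfrac\kappa2n_*(\Pi^*y^*)^2,$$
so $n''\in\bigcap_kO_k^*$.
\end{proof}

\subsection{A uniform boundedness principle for the generalized parallel sum}

For $\omega=(u,u^*,v,v^*,w)\in\hX\times\hY\times X^{**}$ define the linear maps
$$p(\omega):=(u+w,A^*v^*),\qquad \mu(\omega):=(u,v^*),\qquad \rho(\omega):=(u^*-A^*v^*,\,v-A^{**}w).$$
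We think of $\rho$ as a residual and of $\mu$ as its multiplier. Pairing them componentwise, we have
\begin{equation}\label{e3}
\<u,u^*\>+\<v,v^*\>=c(p(\omega))+\<\mu(\omega),\rho(\omega)\>.
\end{equation}
Let $\Omega:=G(S)\times G(T)\times X$ and $\widehat\Omega:=G(\overline S)\times G(\overline T)\times X^{**}$. Then
$$G(S||_AT)=p(\Omega\cap\ker\rho),\qquad G(\hP)=p(\widehat\Omega\cap\ker\rho).$$
Applying \eqref{e3} to differences shows that $\hP$ is monotone when $S$ and $T$ are of type (D). It also shows that, for all monotone $S$ and $T$,
\begin{equation}\label{e4}
c(p(\omega)-p(\omega'))\ge-\|\mu(\omega)-\mu(\omega')\|\,\|\rho(\omega)-\rho(\omega')\|\qquad\forall\omega,\omega'\in\Omega.
\end{equation}

Call a sequence $(\omega_k)$ in $\Omega$ \emph{admissible} if $(p(\omega_k))$ and $(\mu(\omega_k))$ are bounded and $\|\rho(\omega_k)\|\to0$. Such a sequence is itself bounded. Let $\cB$ be the set of pairs $(b,n)\in\cX\times\cN$ such that
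$$r_n(p(\omega_k)-b)\to0\quad\text{for some admissible sequence }(\omega_k).$$
We consider three conditions. None of them requires a bound that is uniform in $b$ or $n$.
\begin{itemize}
\item \Bgen: for each $b\in\cX$, the set $\{n:(b,n)\in\cB\}$ is residual in $\cN$.
\item \Bone: there is $n\in\cN$ such that $(b,n)\in\cB$ for all $b\in\cX$.
\item \Ball: $\cB=\cX\times\cN$.
\end{itemize}
Finally, let $L:X\rightrightarrows X^*$ be the operator whose graph consists of the norm limits of $p(\omega_k)$ along admissible sequences.

\begin{thm}\label{baire}
Let $S$ and $T$ be monotone, and suppose that \Bgen\ or \Bone\ holds. Then $L$ is maximal monotone of type (D), and $G(S||_AT)\subseteq G(L)\subseteq G(P)$.
\end{thm}

\begin{proof}
Under \Bone\ we renorm $X$ so that $n$ is the original norm. For $N\in\mathbb N$, let $\cB_N$ consist of the pairs $(b,n)$ such that for every $\eta>0$ some $\omega\in\Omega$ satisfies
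\begin{equation}\label{e5}
\|p(\omega)\|\le N,\quad\|\mu(\omega)\|\le N,\quad\|\rho(\omega)\|\le\eta,\quad r_n(p(\omega)-b)\le\eta.
\end{equation}
These sets are closed and increasing, and their union is $\cB$.

\emph{Step 1: a gap function for $L$.} For $a\in\cX$ put
$$\theta(a):=\sup_{(\omega_k)\text{ admissible}}\ \limsup_k\frac{-c(p(\omega_k)-a)}{1+\|p(\omega_k)-a\|}.$$
Each upper limit is continuous in $a$, so $\theta$ is lower semicontinuous. If $a\in G(L)$, then $\theta(a)\le0$ by \eqref{e4}. Conversely, let $\theta(a)\le0$. Choose $n$ with $(a,n)\in\cB$ and a corresponding sequence. Then
$$\tfrac12\|p(\omega_k)-a\|_n^2=r_n(p(\omega_k)-a)-c(p(\omega_k)-a)\to0,$$
so $a\in G(L)$. Hence $G(L)=\{\theta\le0\}$. In particular $G(L)$ is closed and monotone.

\emph{Step 2: a locally uniform bound makes the gap small.} Let $(\omega_k)$ be admissible and $a_k:=p(\omega_k)$. Suppose that there are $N$, $\delta>0$ and $0\le\eta_k\to0$ such that, for all large $k$,
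\begin{equation}\label{e6}
\|a'-a_k\|\le\delta\ \Longrightarrow\ r_{n'}(a'-b')\le\eta_k\ \text{ for some }(b',n')\in\cB_N.
\end{equation}
We claim that $\limsup_k\theta(a_k)\le0$.

We may assume that $\|\mu(\omega_k)\|\le N$. Fix a large $k$ and any $\omega\in\Omega$. Put
$$p:=p(\omega),\qquad t:=\frac{\delta}{2\delta+\|p-a_k\|}\in(0,\tfrac12],\qquad a':=(1-t)a_k+tp.$$
Take $(b',n')$ from \eqref{e6}, take $\omega'$ satisfying \eqref{e5} for this pair, and let $p':=p(\omega')$. By \eqref{e1},
$$\eta_k+\eta\ge c(a'-p')=(1-t)c(a_k-p')+t\,c(p-p')-t(1-t)c(p-a_k).$$
Estimate the first two terms on the right by \eqref{e4}, let $\eta\to0$, and divide by $t(1-t)\ge t/2$. This gives
$$-c(p-a_k)\le2\Big(2+\frac{\|p-a_k\|}{\delta}\Big)\big(\eta_k+2N\|\rho(\omega_k)\|\big)+2\big(\|\mu(\omega)\|+N\big)\|\rho(\omega)\|.$$
The last term tends to $0$ when $\omega$ runs through any admissible sequence, whatever its bound. Hence $\theta(a_k)\le(4+2/\delta)(\eta_k+2N\|\rho(\omega_k)\|)$, which proves the claim.

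\emph{Step 3: the category argument.} We show that for $b\in\cX\setminus G(L)$ and $\varepsilon>0$ there is an admissible sequence such that $a_k=p(\omega_k)$ satisfies
\begin{equation}\label{e7}
\limsup_k\theta(a_k)\le0\quad\text{and}\quad r(a_k-b)\le\varepsilon(1+\|a_k-b\|^2)\ \text{ for all large }k.
\end{equation}

Assume \Bone. By Baire's theorem in $\cX$, there are points $b_1$ arbitrarily close to $b$ such that, for some $N$ and $\delta>0$, we have $(b',\|\cdot\|)\in\cB_N$ whenever $\|b'-b_1\|\le\delta$. Take an admissible sequence with $\eta_k:=r(a_k-b_1)\to0$. Then \eqref{e6} holds with $b':=b_1+a'-a_k$. With $s:=\|b-b_1\|$ we also have $r(a_k-b)\le\eta_k+2s\|a_k-b\|+s^2$. This gives \eqref{e7} if $s+s^2<\varepsilon$.

Assume \Bgen. By Baire's theorem in $\cN$, there are norms $n$ arbitrarily close to $\|\cdot\|$ such that, for some $N$, we have $(b,n')\in\cB_N$ for all $n'$ near $n$. Choose one with $|r-r_n|\le\varepsilon\|\cdot\|^2$, and take an admissible sequence with $r_n(a_k-b)\to0$. Since $b\notin G(L)$, there is $\sigma>0$ with $\|a_k-b\|\ge2\sigma$ for large $k$. For small $\delta$ and large $k$, all points $a'$ with $\|a'-a_k\|\le\delta$ therefore satisfy $\|a'-b\|\ge\sigma$, with $r_n(a'-b)$ as small as we please. Lemma \ref{adjust} yields \eqref{e6} with $b'=b$ and $\eta_k=0$. Again \eqref{e7} follows.

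\emph{Step 4: points with a small gap are close to $G(L)$.} We use an iteration of the kind found in \cite{MS1} and \cite[Theorem 5.4]{SiF}. Let $0<\gamma\le1/6$ and $\theta(a)\le\gamma$. If $a\notin G(L)$, apply \eqref{e7} with $b=a$ and $\varepsilon=\gamma$. The numbers $\ell_k:=\|a_k-a\|$ satisfy
\begin{align*}
\tfrac12\ell_k^2=r(a_k-a)-c(a_k-a)&\le\gamma(1+\ell_k^2)+\gamma(1+\ell_k)+o(1)\\
&\le\tfrac52\gamma+\tfrac14\ell_k^2+o(1).
\end{align*}
So there is $a'$ with $\|a'-a\|\le4\sqrt\gamma$ and $\theta(a')\le\gamma/4$. If $a\in G(L)$, take $a'=a$. Repeating this step gives a Cauchy sequence, whose limit lies in $G(L)$ by Step 1. Thus $\dist(a,G(L))\le8\sqrt\gamma$.

Now let $b\notin G(L)$. The bounded sequence in \eqref{e7} satisfies $\dist(a_k,G(L))\to0$. Hence for each $\varepsilon>0$ there is $a^\varepsilon\in G(L)$ with $r(a^\varepsilon-b)\le2\varepsilon(1+\|a^\varepsilon-b\|^2)$. By \eqref{e2}, with a fixed $q\in G(L)$, these points stay bounded as $\varepsilon\to0$. Therefore $\inf_{G(L)}r(\cdot-b)=0$. This is trivially true also for $b\in G(L)$, so $L$ is maximal monotone of type (D) by Theorem \ref{known}(a).

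\emph{Step 5: the inclusions.} Constant sequences give the first inclusion. For the second, let $(\omega_k)$ be admissible with $p(\omega_k)\to(x,x^*)$. Pass to a subnet converging weak$^*$ to $\omega=(u,u^*,v,v^*,w)$. Then $\rho(\omega)=0$ and $p(\omega)=(x,x^*)$. Both $u_k^*$ and $A^*v_k^*$ converge to $x^*$ in norm, so along the subnet
$$\<u_k,u_k^*\>\to\<u,u^*\>,\qquad\<v_k,v_k^*\>=\<w_k,A^*v_k^*\>+o(1)\to\<w,x^*\>=\<v,v^*\>.$$
We can thus pass to the limit in the monotonicity inequalities for $S$ and $T$. This shows that $\omega\in\widehat\Omega$, and so $(x,x^*)\in G(P)$.
\end{proof}

\section{Characterizations of the maximal monotonicity of type (D) of $\overline S||_A\overline T$ and $S||_AT$}

Up to and including Corollary \ref{angle}, $S$ and $T$ are maximal monotone of type (D), with arbitrary representative functions $h_S$ and $h_T$.

We first relate $\cB$ to a regularization. By Theorem \ref{known}(a), the product $0\times S\times T$ is maximal monotone of type (D) on $X\times X\times Y$. So is $Q^*(0\times S\times T)Q$, where $Q$ is the isomorphism $Q(x,u,y):=(x,u,y+A(x-u))$. The graph of the latter operator is
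$$\{((u+w,\,u,\,v-Aw),\ (A^*v^*,\,u^*-A^*v^*,\,v^*)):\ \omega\in\Omega\}.$$
Apply Theorem \ref{known}(a) to it with the norm $(n(x)^2+\lambda\|u\|^2+\lambda^{-1}\|y\|^2)^{1/2}$. For every $(b,n)$ and $\lambda\in(0,1]$ we obtain $\omega_\lambda\in\Omega$ whose images $p_\lambda,\mu_\lambda,\rho_\lambda$ satisfy
\begin{equation}\label{reg}
r_n(p_\lambda-b)+\Big(\frac\lambda2\|\mu_\lambda\|^2+\frac1{2\lambda}\|\rho_\lambda\|^2+\<\mu_\lambda,\rho_\lambda\>\Big)\le\lambda.
\end{equation}
We call any such family $(\omega_\lambda)$ a family of \emph{regularized solutions}.

\begin{lem}\label{solv}
For $(b,n)\in\cX\times\cN$ the following statements are equivalent:
\begin{enumerate}
\item[(i)] $(b,n)\in\cB$;
\item[(ii)] $r_n(q-b)=0$ for some $q\in G(\hP)$;
\item[(iii)] every family of regularized solutions is bounded.
\end{enumerate}
Moreover, if $G(\hP)\ne\emptyset$, then $(p_\lambda)$ is always bounded and $\rho_\lambda\to0$ as $\lambda\to0$.
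\end{lem}

\begin{proof}
Let $\omega\in\widehat\Omega\cap\ker\rho$, $q:=p(\omega)$ and $\nu:=\mu(\omega)$. By \eqref{e3}, $c(p_\lambda-q)+\<\mu_\lambda-\nu,\rho_\lambda\>\ge0$. Together with \eqref{reg} and Young's inequality this gives
$$r_n(p_\lambda-b)-c(p_\lambda-q)+\frac\lambda2\|\mu_\lambda\|^2+\frac1{4\lambda}\|\rho_\lambda\|^2\le\lambda(1+\|\nu\|^2).$$
The last assertion now follows from \eqref{e2}. If $r_n(q-b)=0$, then \eqref{e1} also yields $\|\mu_\lambda\|^2\le2+2\|\nu\|^2$. So (ii) implies (iii).

The bracket in \eqref{reg} is at least $(\|\rho_\lambda\|-\lambda\|\mu_\lambda\|)^2/(2\lambda)$. Hence $r_n(p_\lambda-b)\le\lambda$ and $\|\rho_\lambda\|\le\lambda(\|\mu_\lambda\|+\sqrt2)$. So (iii) implies (i).

Assume (i). We use a standard limiting argument (compare \cite[Lemma 3]{BGM}). Let a subnet of the corresponding sequence converge weak$^*$ to $\omega=(u,u^*,v,v^*,w)$, and put $p_k:=p(\omega_k)$ and $q:=p(\omega)$. Then $\rho(\omega)=0$, and
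$$c(p_k)=r_n(p_k-b)-\tfrac12\|p_k-b\|_n^2+[p_k,b]-c(b).$$
By \eqref{e3}, Theorem \ref{known}(c) and weak$^*$ lower semicontinuity, along the subnet
$$c(q)\le h_S^*(u,u^*)+h_T^*(v,v^*)\le\liminf c(p_k)\le c(q)-r_n(q-b).$$
Thus $r_n(q-b)=0$ and $\omega\in\widehat\Omega$, which is (ii).
\end{proof}

Next we prepare the exact form of (CC). Let $\tau$ be the locally convex topology on $X^*\times X^*\times Y^{**}$ in which $(a^*,b^*,y)$ converges when it converges weak$^*$ and $a^*-b^*$ converges in norm. We use the same letter for its product with the topology of $\R$. For $q=(x,x^*)\in\hX$ and $t\in\R$, put $\iota(q,t):=(x^*,x^*,A^{**}x,t)$ and
$$Z_0:=\{\iota(q,t):t<c(q)\}\cup\{\iota(p,c(p)):p\in\cX\},\qquad Z_1:=\{\iota(q,t):t\le c(q)\}.$$
Define $h_S^\dagger(q):=\sup_{q'\in\hX}([q,q']-h_S^*(q'))$ on $\hX$, and $h_T^\dagger$ likewise. For $(z,z^*)\in\cX$ let
$$g(z,z^*):=\inf\{h_S^\dagger(s,z^*)+h_T^\dagger(A^{**}(z-s),y^*):\ s\in X^{**},\ A^*y^*=z^*\}.$$

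\begin{lem}\label{clos}
\begin{enumerate}
\item[(a)] If $\iota(q,t)\in E$, then $t\ge c(q)$. Moreover, $\iota(q,c(q))\in E$ if and only if $q\in G(\hP)$.
\item[(b)] The function $g$ is convex, $g\ge c$, and $g=c$ on $G(P)$.
\item[(c)] If $g$ is proper, then $\iota(q,t)\in\cl_\tau E$ if and only if $g^*(q)\le t$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\iota(q,t)\in E$ exactly when $h_S^*(u,u^*)+h_T^*(v,v^*)\le t$ for some $\omega\in\ker\rho$ with $p(\omega)=q$. Now use \eqref{e3} and Theorem \ref{known}(c).

(b) Convexity is clear. By \eqref{e3} it suffices to show that $h_S^\dagger\ge c$, with equality on $G(\overline S)$, the argument for $T$ being the same. By the maximality of $\overline S$,
$$h_S^\dagger(q)\ge c(q)-\inf_{q'\in G(\overline S)}c(q-q')\ge c(q).$$
For $q\in G(\overline S)$, $q'\in\hX$ and $0<t<1$ we have $c(q+t(q'-q))\le(1-t)c(q)+th_S^*(q')$. Subtracting $c(q)$, dividing by $t$ and letting $t\to0$ gives $[q,q']-h_S^*(q')\le c(q)$.

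(c) The $\tau$-continuous linear functionals are
$$(a^*,b^*,y)\mapsto\<s,a^*-b^*\>+\<z,b^*\>+\<y,y^*\>,\qquad(s,z,y^*)\in X^{**}\times X\times Y^*.$$
In this duality the convex function $m(\xi):=\inf\{t:(\xi,t)\in E\}$ has the conjugate
$$m^*(s,z,y^*)=h_S^\dagger(s,A^*y^*)+h_T^\dagger(A^{**}(z-s),y^*).$$
Consequently $m^{**}(x^*,x^*,A^{**}x)=g^*(x,x^*)$. If $g$ is proper, so is $m^*$. By the Fenchel--Moreau theorem, $\cl_\tau E$ is then the epigraph of $m^{**}$.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Let $S$ and $T$ be maximal monotone of type (D). The following statements are equivalent:
\begin{enumerate}
\item[(i)] $P=\overline S||_A\overline T$ is maximal monotone of type (D);
\item[(ii)] \Bgen\ holds, that is, for each $b\in\cX$ the regularized solutions are bounded for a residual set of norms;
\item[(iii)] $g$ is proper and $E$ is $\tau$-closed regarding $Z_0$.
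\end{enumerate}
They are implied by \Bone, and they imply that $\cl g$ is a representative function of $P$.
\end{thm}

\begin{proof}
Under \Bgen\ or \Bone, the monotone operator $P$ extends the maximal monotone operator $L$ of Theorem \ref{baire}. So $P=L$, and (i) holds. Conversely, (i) implies (ii) by Lemmas \ref{generic} and \ref{solv}.

Assume (iii). Lemma \ref{clos}(a),(c) gives $g^*\ge c$ and $\{p\in\cX:g^*(p)=c(p)\}\subseteq G(P)$. The set on the left is maximal monotone of type (D) by Theorem \ref{known}(d), and (i) follows.

Assume (i). By Lemma \ref{clos}(b), $g$ is proper and $\cl g$ is a representative function of $P$. By Theorem \ref{known}(c),
\begin{equation}\label{e9}
g^*\ge c\quad\text{and}\quad\{g^*=c\}=G(\overline P).
\end{equation}
Lemma \ref{clos} now gives $(\cl_\tau E)\cap Z_0=\{\iota(p,c(p)):p\in G(P)\}\subseteq E$, which is (iii).
\end{proof}

Boundedness for all norms corresponds to a stronger conclusion.

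\begin{thm}\label{main2}
Let $S$ and $T$ be maximal monotone of type (D). The following statements are equivalent:
\begin{enumerate}
\item[(i)] $P$ is maximal monotone of type (D) and $\overline P=\hP$;
\item[(ii)] \Ball\ holds;
\item[(iii)] $g$ is proper and $E$ is $\tau$-closed regarding $Z_1$.
\end{enumerate}
\end{thm}

\begin{proof}
Each statement implies those of Theorem \ref{main}, so we assume the latter. As $\hP$ is monotone, $G(\hP)\subseteq G(\overline P)$. The equivalence of (i) and (iii) follows from \eqref{e9} and Lemma \ref{clos}. Statement (i) implies (ii) by Theorem \ref{known}(b) and Lemma \ref{solv}.

Assume (ii), and suppose that $(x,x^*)\in G(\overline P)\setminus G(\hP)$. Then $x\notin X$, by the maximality of $P$. So there is $a_0^*\in X^*$ with $\<x,a_0^*\>>\|x\|$. The set $K:=\hP^{-1}(x^*)$ is the image under $(u,w,v^*)\mapsto u+w$ of the weak$^*$ closed set defined by
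$$A^*v^*=x^*,\qquad h_S^*(u,x^*)+h_T^*(A^{**}w,v^*)\le\<u+w,x^*\>.$$
Hence $K$ is weak$^*$ $\sigma$-compact, and therefore Lindel\"of. Since $x\notin K$, there are $a_1^*,a_2^*,\dots$ in the unit ball of $X^*$ such that no $y\in K$ satisfies $\<y-x,a_k^*\>=0$ for all $k\ge1$. Define $n\in\cN$ by
$$n(y)^2:=\max\{\<y,a_0^*\>^2,\|y\|^2\}+\sum_{k\ge1}2^{-k}\<y,a_k^*\>^2.$$
The bidual norm is given by the same formula. To see this, take the biadjoint of the evident isometric embedding of $(X,n)$ into $(\R\oplus_\infty X)\oplus_2\ell^2$.

On $X^{**}$ let $j:=\frac12n^2$ and $j_0(y):=\frac12\sum_{k\ge0}2^{-k}\<y,a_k^*\>^2$. Then $j\ge j_0$, with equality near $x$. Thus $j$ is differentiable at $x$, with derivative $d^*:=\sum_{k\ge0}2^{-k}\<x,a_k^*\>a_k^*\in X^*$.

Apply Lemma \ref{solv} with $b=(0,x^*+d^*)$. It gives $(y,y^*)\in G(\hP)$ such that $e^*:=x^*+d^*-y^*\in\partial j(y)$. Using the monotonicity of $\overline P$ in the first inequality, we get
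$$\<y-x,d^*\>\ge\<y-x,e^*\>\ge j(y)-j(x)\ge j_0(y)-j_0(x)=\<y-x,d^*\>+j_0(y-x).$$
So $j_0(y-x)=0$, and equality holds throughout. It follows that $e^*\in\partial j(x)=\{d^*\}$, that is, $y^*=x^*$. Hence $y\in K$, contrary to the choice of the $a_k^*$.
\end{proof}

\begin{rmk}
The topology $\tau$ is finer than the weak$^*$ topology, and $Z_1\subseteq\Delta_{X^*}\times\im A^{**}\times\R$. Also, $h_S^\dagger$ and $h_T^\dagger$ extend $h_S$ and $h_T$, so $g$ is proper when $0\in C_0$. The hypotheses of \cite[Theorem 3.1]{BL} therefore imply Theorem \ref{main2}(iii). Under them, $\cl g$ is the representative function found in \cite{BL}. Indeed, by Lemma \ref{clos}(c) and \cite[Theorem 2.2]{BL}, both conjugates have the epigraph $\iota^{-1}(E)$.
\end{rmk}

The criterion can be verified by an a priori estimate on the graphs of $S$ and $T$.

\begin{cor}\label{angle}
Let $S$ and $T$ be maximal monotone of type (D), with $G(\hP)\ne\emptyset$. Suppose that for each $\beta>0$ there are $\kappa\in[0,1)$ and $C\ge0$ such that
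$$\<\mu(\omega),\rho(\omega)\>\ge-(\kappa\|\mu(\omega)\|+C)\|\rho(\omega)\|$$
whenever $\omega\in\Omega$, $\|p(\omega)\|\le\beta$ and $\|\rho(\omega)\|\le1$. Then $P$ is maximal monotone of type (D) and $\overline P=\hP$.
\end{cor}

\begin{proof}
Fix $(b,n)$. By the last assertion of Lemma \ref{solv}, the hypothesis applies to $\omega_\lambda$, with one $\beta$, for all small $\lambda$. Then \eqref{reg} and Young's inequality give $\|\mu_\lambda\|^2\le2+(\kappa\|\mu_\lambda\|+C)^2$. So $\mu_\lambda$ stays bounded as $\lambda\to0$, and $(b,n)\in\cB$. Now apply Theorem \ref{main2}.
\end{proof}

We turn to $S||_AT$. A maximal monotone $S$ with $D(\overline S)\subseteq X$ is also called ultramaximally monotone (see \cite{Yao}). We replace this hypothesis by the weaker condition
\begin{equation}\tag{H}
A^{**}\big(\overline S^{-1}(A^*v^*)\big)=A\big(S^{-1}(A^*v^*)\big)\qquad\forall v^*\in Y^*.
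\end{equation}

\begin{thm}\label{plain}
Let $S$ and $T$ be maximal monotone, not necessarily of type (D), and assume \textup{(H)}. Then $S||_AT=P$. This operator is maximal monotone of type (D) if and only if \Bgen\ holds. Condition \Bone\ is also sufficient.
\end{thm}

\begin{proof}
Let $(x,x^*)\in G(P)$. There are $u\in\overline S^{-1}(x^*)$ and $v^*\in\overline T(Ax-A^{**}u)$ with $A^*v^*=x^*$. By (H) we may take $u\in S^{-1}(x^*)$. Then $v^*\in T(A(x-u))$, by the maximality of $T$. So $P=S||_AT$, and sufficiency follows from Theorem \ref{baire}. For necessity, apply Lemma \ref{generic} to $S||_AT$ and use constant sequences.
\end{proof}

\begin{rmk}
Condition (H) is strictly weaker than $D(\overline S)\subseteq X$. Let $A$ be the inclusion of $\ell^1$ in $\ell^2$, and let $S$ be the duality mapping of $\ell^1$, so that $\overline S^{-1}=\partial(\frac12\|\cdot\|_\infty^2)$. This operator maps $c_0\supseteq\im A^*$ into $\ell^1$, because near a nonzero point of $c_0$ the norm of $\ell^\infty$ depends on finitely many coordinates. So (H) holds. Yet $D(\overline S)$ contains every Banach limit.
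\end{rmk}

The next theorem shows that (H) cannot be weakened further. Its qualification on $(S,A)$ is automatic when $A^*$ is surjective.

\begin{thm}\label{sharp}
Let $S$ be maximal monotone of type (D), with $0\in{}^{\rm ic}(\pr_{X^*}(\dom h_S)-\im A^*)$. If \textup{(H)} fails, there is a continuous convex $f:Y\to\R$ such that $T=\partial f$ satisfies \textup{(IC)} but $S||_AT$ is not maximal monotone.
\end{thm}

\begin{proof}
Let (H) fail at $v_0^*$, and put
$$x_0^*:=A^*v_0^*,\qquad C:=S^{-1}(x_0^*),\qquad K:=A(C),\qquad F:=A^{**}(\overline S^{-1}(x_0^*))\supsetneq K.$$
We claim that there are $y_0\in F\setminus K$ and a closed subspace $Y_0\subseteq Y$ such that $y_0\in Y_0^{\perp\perp}$ and $K\cap Y_0$ is weakly Lindel\"of.

This is clear if $F\setminus K$ meets $Y_0^{\perp\perp}$ for some separable $Y_0$. Suppose that it does not. Then in particular $F\cap Y=K$. Let $C_k:=\{u\in C:\|u\|\le k\}$. Any sequence $(u_i)$ in $C_k$ has a weak$^*$ cluster point $u$ in the weak$^*$ closed set $\overline S^{-1}(x_0^*)$. The cluster point $A^{**}u\in F$ of $(Au_i)$ lies in the biannihilator of a separable subspace, and hence in $K$. By Eberlein's theorem, $A(C_k)$ has weakly compact weak closure. This closure lies in $A^{**}(\cl_{w^*}C_k)\cap Y\subseteq F\cap Y=K$. So $K$ is weakly $\sigma$-compact, and the claim holds with $Y_0=Y$ and any $y_0\in F\setminus K$.

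By the claim, there are $a_1^*,a_2^*,\dots$ in the unit ball of $Y^*$ that separate $y_0$ from every point of $K\cap Y_0$. The continuous convex function
$$f_0(y):=\dist(y,Y_0)+\sum_{k\ge1}2^{-k}|\<y+y_0,a_k^*\>|+\max\{\|y\|-\|y_0\|,0\}^2$$
is therefore positive on $-K$. Let $f:=f_0+v_0^*$ and $T:=\partial f$. The representative function $h_T(y,y^*)=f(y)+f^*(y^*)$ is finite everywhere. So $C_0=Y\times Y^*\times(\pr_{X^*}(\dom h_S)-\im A^*)$, and (IC) holds.

By Goldstine's theorem, there is a net $(y_\alpha)$ in $Y_0$ with $\|y_\alpha\|\le\|y_0\|$ that converges weak$^*$ to $-y_0$. Then $f_0(y_\alpha)\to0$. Passing to the limit in the subgradient inequality gives
\begin{equation}\label{e10}
\<y+y_0,y^*-v_0^*\>\ge f_0(y)\ge0\qquad\forall(y,y^*)\in G(T).
\end{equation}
Thus $v_0^*\in\overline T(-y_0)$. Writing $y_0=A^{**}u_0$ with $u_0\in\overline S^{-1}(x_0^*)$, we see that $(0,x_0^*)\in G(P)$.

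If $(0,x_0^*)$ belonged to $G(S||_AT)$, there would be $u\in C$ and $y^*\in T(-Au)$ with $A^*y^*=x_0^*$. Then \eqref{e10} would give
$$0<f_0(-Au)\le\<u_0-u,A^*y^*-x_0^*\>=0.$$
So $P$ is a proper monotone extension of $S||_AT$.
\end{proof}

\section{Particular cases}

For an operator $M$, let $|M|(x)$ be the infimum of the norms of the elements of $M(x)$.

\subsection{The parallel sum $S||T$}

Let $Y=X$ and $A=\id_X$. Then (H) reduces to $D(\overline S)\subseteq X$. Together with the results of \cite{BL}, Theorem \ref{sharp} gives the following characterization. A maximal monotone $S$ of type (D) satisfies $D(\overline S)\subseteq X$ if and only if $S||T$ is maximal monotone for every maximal monotone $T$ of type (D) fulfilling (IC). Corollary \ref{angle} gives a perturbation theorem without any interiority or closedness assumption.

\begin{thm}
Let $S,T:X\rightrightarrows X^*$ be maximal monotone of type (D), with $R(T)\subseteq R(S)$. Suppose that for each $\beta>0$ there are $\kappa\in[0,1)$ and $C\ge0$ such that
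$$|S^{-1}|(x^*)\le\kappa|T^{-1}|(x^*)+C\qquad\forall x^*\in R(T),\ \|x^*\|\le\beta.$$
Then $\overline S||\overline T$ is maximal monotone of type (D), with Gossez closure $(\overline S^{-1}+\overline T^{-1})^{-1}$.
\end{thm}

\begin{proof}
Clearly $G(\hP)\ne\emptyset$. Let $\omega\in\Omega$ with $\|p(\omega)\|\le\beta$ and $\|\rho(\omega)\|\le1$. Then $\|v^*\|\le\beta$ and $|T^{-1}|(v^*)\le\|v\|\le\|u\|+\beta+1$. By the monotonicity of $S$,
$$\<\mu,\rho\>=\<u,u^*-v^*\>+\<v-w,v^*\>\ge-\big(|S^{-1}|(v^*)+\beta\big)\|\rho\|.$$
Since $|S^{-1}|(v^*)\le\kappa\|\mu\|+\beta+1+C$, Corollary \ref{angle} applies.
\end{proof}

In the next two examples the statements of Theorem \ref{main2} hold and $0\in C_0$, but (CC), and hence (IC), fails for all representative functions. We write
$$h(x,x^*):=\inf_{u\in X}\big(h_S(u,x^*)+h_T(x-u,x^*)\big).$$

\begin{ex}
In $\R^3$ let $D:=\R^2\times\{0\}$ and
$$C:=\{(\xi,\zeta,t):\ t\ge0,\ \ \zeta+\xi/k^2+kt\ge1/k\ \ \forall k\ge1\}.$$
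Put $S:=\partial\sigma_C=N_C^{-1}$ and $T:=\partial\sigma_D=N_D^{-1}$. The set $C\cap D$ contains $(0,1,0)$, and all its points have $\zeta>0$. Near such a point the inequalities with large $k$ follow from $t\ge0$, so $C$ is locally a polyhedron. Hence $N_C+N_D=N_{C\cap D}$, and $S||T$ is maximal monotone.

By \cite[Theorem 3.1]{BF}, the subdifferential of a proper lower semicontinuous sublinear function has only one representative function. Here these are $\sigma_C(x)+\delta_C(x^*)$ and $\sigma_D(x)+\delta_D(x^*)$. By \cite[Theorem 2.2]{BL}, (CC) would imply that $h^*$ has the epigraph $\iota^{-1}(E)$, and therefore
$$\sigma_{C\cap D}(0,-1,0)=\inf_{s\in\R}\sigma_C(0,-1,s).$$
The left side is at most $0$. The right side is $+\infty$, because for every $\zeta$ we have $(\xi,\zeta,1)\in C$ when $\xi$ is large.
\end{ex}

\begin{ex}
Let $X=c_0$. Define the injective skew map $\Lambda:\ell^\infty\to\ell^1$ by
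$$(\Lambda x)_{2k-1}:=-2^{-k}x_{2k},\qquad(\Lambda x)_{2k}:=2^{-k}x_{2k-1},$$
and let $S$ be its restriction to $c_0$. For $q\in\hX$, the number $\sup_{p\in G(S)}[q,p]$ is $0$ if $q\in G(\Lambda)$ and $+\infty$ otherwise. So $S$ is maximal monotone of type (D), $\overline S=\Lambda$ and $\varphi_S=\delta_{G(S)}$.

Let $\mathbf1:=(1,1,\dots)$, $a^*:=\Lambda\mathbf1\notin R(S)$, $V:=\ker a^*$ and $T:=N_V$. Then $G(\overline T)=V^{\perp\perp}\times\R a^*$ and $\varphi_T=\delta_{G(T)}$. As $\mathbf1\in V^{\perp\perp}$, we obtain $\hP=\overline T$ and $P=T$.

The only representative functions of $S$ and $T$ are $\delta_{G(S)}$ and $\delta_{G(T)}$, and they give $h=\delta_{V\times\{0\}}$. Under (CC), $\cl h$ would be a representative function of $P$ by \cite[Theorem 3.1]{BL}, which it is not. This also shows that $g$ cannot be replaced by $h$ in Theorem \ref{main}.
\end{ex}

\subsection{The composition $A^*TA$ and the sum}

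Let $G(S)=\{0\}\times X^*$. Then $\overline S=S$, so (H) holds. For maximal monotone $T$ we have $P=A^*TA$ and $\hP=A^*\overline TA^{**}$. In reflexive spaces the following result is due to Brezis, Crandall and Pazy \cite{BCP}.

\begin{thm}
Let $T_1,T_2:X\rightrightarrows X^*$ be maximal monotone of type (D), with $D(T_1)\subseteq D(T_2)$. Suppose that for each $\beta>0$ there are $\kappa\in[0,1)$ and $C\ge0$ such that
$$|T_2|(x)\le\kappa|T_1|(x)+C\qquad\forall x\in D(T_1),\ \|x\|\le\beta.$$
Then $T_1+T_2$ is maximal monotone of type (D), and $\overline{T_1+T_2}=\overline{T_1}+\overline{T_2}$.
\end{thm}

\begin{proof}
Take $Y:=X\times X$, $Ax:=(x,x)$ and $T:=T_1\times T_2$. By Theorem \ref{known}(a),(c), $T$ is maximal monotone of type (D) and $\overline T=\overline{T_1}\times\overline{T_2}$. Clearly $G(\hP)\ne\emptyset$.

Let $\omega\in\Omega$ with $\|p(\omega)\|\le\beta$ and $\|\rho(\omega)\|\le1$, and write $v=(v_1,v_2)$ and $v^*=(v_1^*,v_2^*)$. Then
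$$\|v_1\|\le\beta+1,\quad\|v_1^*+v_2^*\|\le\beta,\quad\sqrt2\|v_1^*\|\le\|\mu\|+\beta,\quad\|v_2-v_1\|\le\sqrt2\|\rho\|.$$
Let $\kappa$ and $C$ correspond to $\beta+1$. By the monotonicity of $T_2$,
\begin{align*}
\<\mu,\rho\>&=\<v_1-w,v_1^*+v_2^*\>+\<v_2-v_1,v_2^*\>\\
&\ge-\big(\beta+\sqrt2\,|T_2|(v_1)\big)\|\rho\|\ge-\big(\kappa\|\mu\|+2\beta+\sqrt2\,C\big)\|\rho\|.
\end{align*}
Corollary \ref{angle} completes the proof.
\end{proof}

Our last example shows that \Bgen\ cannot be replaced by \Ball\ in Theorem \ref{main}.

\begin{ex}
Let $X=c_0$, with closed unit ball $U$. Put $Y:=c_0\times\R$, $Ax:=(x,0)$ and $T:=N_C$, where
$$C:=\{(x,t):\ t\ge0,\ |x_k|\le1+kt\ \ \forall k\ge1\}.$$
Every $x^*\in N_U(x)$ has finite support, and $(x^*,-\sum_kk|x_k^*|)\in N_C(x,0)$. So $P=A^*TA=N_U$ is maximal monotone of type (D), and $R(\overline P)=\ell^1$. On the other hand, $x^*\in R(\hP)$ requires $\sigma_C(x^*,s)<+\infty$ for some $s$, and hence $\sum_kk|x_k^*|<+\infty$. Thus $\hP\ne\overline P$, and \Ball\ fails.
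\end{ex}

\end{document}
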